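# On the integrality of the simple ordering polytope

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the theorem of Fernández, Puerto and Rodríguez-Chía that the staircase inequalities, with the bounds on the variables, describe the convex hull of the solutions of the simple ordering problem. The minimal elements of the support of a feasible point meet every tight staircase exactly once. Since a vertex is determined by its tight constraints, it must be the incidence vector of those elements. No perfect graph theory, induction or convex decomposition is needed. The variant in which all positions must be filled corresponds to a face of the same polytope, which is therefore also integer.

**Keywords** Discrete optimization · Ordering problems · Integer polytopes

## 1 Introduction

Complete linear descriptions are among the basic tools of combinatorial optimization, since they turn a discrete problem into a linear program. For problems with ordering requirements, such a description was given by Fernández et al. (2012). In their *Simple Ordering Problem* (SOP), some of $n$ sorted elements are assigned to distinct positions among $p$ available ones, preserving their order and maximizing the total weight. Their main result (Theorem 2.1) is that the polytope $P_S$ defined by the staircase inequalities is integer. They deduce the same for the problem with a cardinality constraint (SOPC), in which every position must be filled.

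This polytope has appeared in several areas. It is the chain polytope of a rectangular grid (Stanley 1986), and it arises in the alignment of two sequences (Reinert et al. 1997) and in representation theory (Feigin et al. 2011). Its integrality can be obtained through perfect graphs (Lovász 1972; Chvátal 1975), which is the route of Fernández et al., who credit it to Loos, Faenza, Kaibel and Peinhardt. It can also be obtained by perturbing a fractional point or by transfer from the order polytope (Stanley 1986), or by repeatedly subtracting the minimal elements of the support (Kahn and Kim 1995; Feigin et al. 2011; Fourier 2016).

The last approach, which is a weighted form of the argument of Mirsky (1971), is the closest to ours. In particular, Feigin et al. (2011, Proposition 3.7) use the same set of minimal elements as we do, and the same step of extending a chain downwards. Those two ideas are not ours, and the theorems below are not new.

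Our goal is to show that the decomposition built on those ideas can be omitted. At a vertex, the first set of minimal elements already satisfies the equations that determine the vertex, so the proof ends there. To the best of our knowledge, this shortcut has not been recorded for these polytopes.

The rest of the paper has three sections. Section 2 proves the integrality of $P_S$ and compares the proof with earlier ones. Section 3 treats the SOPC, and Section 4 contains some concluding comments.

## 2 The simple ordering problem and its polytope

Let $N=\{1,\dots,n\}$, $K=\{1,\dots,p\}$ and $E_K=N\times K$. The pair $(j,k)$, in row $j$ and column $k$, represents placing the $j$-th element in position $k$, and it has a real weight $d_j^k$. For $F\subseteq E_K$ we write $\chi^F$ for the incidence vector of $F$, and $x(F)=\sum_{e\in F}x_e$. Consider the partial order on $E_K$ given by

$$(j,k)\preceq(j',k')\quad\Longleftrightarrow\quad j\ge j'\ \text{ and }\ k\le k'.$$

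**Definition 2.1**

1. An *ordered sequence* is a set $\{(j_1,k_1),\dots,(j_r,k_r)\}\subseteq E_K$, possibly empty, with $j_1<\dots<j_r$ and $k_1<\dots<k_r$. Equivalently, it is an antichain of $\preceq$.
2. A *staircase* is a chain of $\preceq$, that is, a set of pairwise comparable elements.

*Remark 2.1* Read literally, Definition 2.2 of Fernández et al. (2012) would exclude two elements of one row from a staircase. Their examples and proofs allow this, and we follow that intended meaning.

The SOP asks for an ordered sequence of maximum weight. Its staircase polytope is

$$P_S=\{x\in[0,1]^{E_K}: x(H)\le1\ \text{ for every maximal staircase }H\}.$$

Every staircase, and in particular every singleton, is contained in a maximal one. Hence $P_S$ is also the solution set of

$$x_e\ge0\quad(e\in E_K),\qquad\qquad x(H)\le1\quad(H\text{ a staircase}).\tag{1}$$

A constraint is *tight* at $x$ if $x$ satisfies it with equality. We need only the textbook fact that a vertex $x$ is the unique solution of the equations given by its tight constraints. (If $y\ne x$ were another solution, both points $x\pm\varepsilon(y-x)$ would be feasible for small $\varepsilon>0$.)

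We can now prove the main result.

**Theorem 2.1** *The polytope $P_S$ is integer. Its vertices are the incidence vectors of the ordered sequences.*

*Proof* Let $x$ be a vertex, let $S=\{e:x_e>0\}$, and let $A$ be the antichain of minimal elements of $S$. We check that every constraint of (1) that is tight at $x$ is tight at $\chi^A$, which forces $x=\chi^A$.

If $x_e=0$, then $e\notin A$. If $x(H)=1$ for a staircase $H$, let $u$ be the least element of the nonempty chain $H\cap S$. The other elements of $H\cap S$ lie above $u$, so they are not in $A$. But $u\in A$, because any $v\in S$ with $v\prec u$ would give a staircase $(H\cap S)\cup\{v\}$ with $x$-sum $1+x_v>1$. Hence $\chi^A(H)=1$.

Conversely, an antichain meets a chain at most once, so its incidence vector lies in $P_S$. It is a vertex of $P_S$ because it is a vertex of the unit cube. □

The second paragraph of the proof does not use that $x$ is a vertex. This gives a rounding rule that depends only on the support of a solution.

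**Corollary 2.1** *Let $x\in P_S$, and let $A$ be the set of minimal elements of its support. Then $\chi^A$ belongs to every face of $P_S$ that contains $x$. In particular, if $x$ maximizes the weight $d$ over $P_S$, then $A$ is an optimal solution of the SOP.*

*Proof* The point $\chi^A$ lies in $P_S$, and every constraint tight at $x$ is tight at $\chi^A$. A face containing $x$ is obtained by turning some of these constraints into equations, and the set of maximizers of $d$ is a face. □

We close the section by comparing the proof of Theorem 2.1 with the earlier ones.

- *Perfect graphs.* One shows that comparability graphs are perfect, and then invokes the theorem that the clique and nonnegativity inequalities describe the stable set polytope of a perfect graph. The polyhedral work lies in that theorem.
- *Perturbation.* Weight is moved between the two lowest layers of the fractional coordinates, and both resulting points must be shown to be feasible. This is delicate, because a tight chain need not meet the second layer.
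- *Transfer.* Each element is labelled with the largest $x$-sum of a chain ending at it. The level sets of these labels are converted into antichains, and $x$ is shown to be a convex combination of their incidence vectors.
- *Repeated subtraction.* A vertex is rational, so $mx$ is integer for some positive integer $m$. The chain extension step gives $mx-\chi^A\in(m-1)P_S$. Induction on $m$ then writes $x$ as an average of incidence vectors of antichains, and extremality finishes the proof. A variant subtracts real multiples and uses induction on the support.

Our proof retains only the chain extension step of the last argument, and applies it only to tight staircases. There is no scaling, no remainder whose feasibility has to be checked, and no iteration.

## 3 The simple ordering problem with a cardinality constraint

The feasible solutions of the SOPC are the ordered sequences with exactly $p$ elements, one in each column. They exist if and only if $p\le n$. The corresponding polytope is

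$$P_{SC}=\{x\in P_S: x(E_K)=p\}.$$

Fernández et al. (2012, Theorem 3.1) derive its integrality from that of $P_S$ by adding a large constant to the weights. It is enough to observe that it is a face.

**Theorem 3.1** *The polytope $P_{SC}$ is integer. Its vertices are the incidence vectors of the ordered sequences with $p$ elements, and it is empty if $p>n$.*

*Proof* The $p$ columns are staircases that partition $E_K$. Adding their inequalities shows that $x(E_K)\le p$ is valid for $P_S$. Thus $P_{SC}$ is a face of $P_S$, and its vertices are the vertices of $P_S$ with coordinate sum $p$. Theorem 2.1 completes the proof. □

For completeness, we also recover the polynomial solvability asserted in their Theorem 3.2, using the standard dynamic programming recursion for alignments.

**Proposition 3.1** *If $p\le n$, the SOPC can be solved with $O(np)$ additions and comparisons.*

*Proof* Let $D(j,k)$ be the largest weight of an ordered sequence with $k$ elements contained in the first $j$ rows and the first $k$ columns, or $-\infty$ if there is none. Then $D(j,0)=0$ for $j\ge0$, and $D(0,k)=-\infty$ for $k\ge1$. For $j,k\ge1$, such a sequence either avoids row $j$ or ends at $(j,k)$. Therefore

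$$D(j,k)=\max\{D(j-1,k),\ D(j-1,k-1)+d_j^k\}.$$

The optimal value is $D(n,p)$, and an optimal sequence is found by backtracking. □

*Remark 3.1* The right-hand side $p$ in the definition of $P_{SC}$ cannot be replaced by an arbitrary smaller integer. Take $n=p=3$, and let $x$ be the midpoint of the incidence vectors of $\{(1,1),(2,2),(3,3)\}$ and $\{(3,1)\}$. Then $x\in P_S$ and $x(E_K)=2$. However, $x_{(3,1)}>0$, and $(3,1)$ belongs to no ordered sequence with two elements. Hence $\{x\in P_S:x(E_K)=2\}$ is not integer.

## 4 Conclusions

The integrality of both ordering polytopes follows from one observation: the minimal elements of the support of a feasible point satisfy all the equations that are tight at that point. The proof of Theorem 2.1 uses nothing about the grid except that $\preceq$ is a partial order. It therefore also proves, for every finite poset, that the vertices of the chain polytope are the incidence vectors of the antichains (Stanley 1986, Theorem 2.2). In the same way, the face argument of Theorem 3.1 applies to antichains with $p$ elements in any finite poset that can be partitioned into $p$ chains. The longer transfer and subtraction arguments remain useful when an explicit decomposition of a feasible point is wanted.
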